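# Subset Conditioning by Redrawing the Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A weighted sample drawn without replacement can be used to estimate the weight of any subpopulation. Cohen and Kaplan gave two unbiased estimators for this task: *rank conditioning* (RC), which uses the sampling threshold, and *subset conditioning* (SC), which uses the total weight. Their main result is that the SC adjusted weights add up to the total weight, have negative covariances, and give smaller variance than RC on every subpopulation.

We give a short, self-contained proof, with strict inequalities. Keep the sample and redraw the threshold. The RC weights of all sampled items then move in the same direction, and their averages are the SC weights. Hence *every entry* of the covariance matrix drops in passing from RC to SC, for samples of size at least two. This gives the negative covariances and the variance comparison together. The argument also applies to the Markov chain approximation of SC after finitely many steps.

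## 1. Introduction

A bottom-$k$ sketch represents a large set of weighted records by $k$ of them. A router, for example, may keep a few flow records and later be asked how much traffic belonged to some application. To answer such queries, each retained record gets an *adjusted weight*, and the adjusted weights of the matching records are added. The error depends both on their variances and on their covariances.

Duffield, Lund and Thorup [3] found unbiased, uncorrelated adjusted weights for priority sampling. Cohen and Kaplan [2] extended these to general bottom-$k$ sketches as the RC estimator. For weighted sampling without replacement (WS) they also gave the SC estimator and showed that it is better. That result, Lemmas 5.1–5.3 of [2], is our subject. We do not treat their maximum likelihood estimators or confidence bounds.

The proof in [2] compares variances and covariances separately. Per-item variances are handled by a lemma on refining partitions of the sample space. The total weight is obtained from a recurrence for a family of integrals. The covariances need another partition and an inequality among four such integrals. The recurrence reduces this to a second four-term inequality, which is left to the reader.

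Parts of that proof can be shortened using other work. The SC estimator is Murthy's estimator [6]. Kool, van Hoof and Welling [5], whose work is closest to ours, express it as a conditional expectation in several ways. Their Theorem 1, based on the first item drawn, gives unbiasedness and the total weight. Their Theorem 6, based on RC, gives the non-strict variance comparison by the Rao–Blackwell theorem. But Rao–Blackwell says only that the difference of the two covariance matrices is positive semidefinite, which does not determine the signs off the diagonal. The shortest earlier route known to us therefore still needs the separate covariance argument. Its four-term inequality is known in survey sampling from the nonnegativity of Murthy's variance estimator (Pathak and Shukla [7]).

Our contribution is to remove that separate argument. We write the difference of the covariance matrices so that each entry is the expectation of a product of two numbers with the same sign. The refinement lemma, the recurrence and both four-term inequalities are then unnecessary, and the proof never considers the order of the sampled items.

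The ingredients are not new. Lemma 3.1 is from [2, 3], and the first assertion of Lemma 4.1 is Theorem 6 of [5]. We reprove both by one cancellation. Comparing two independent copies is the classical proof of Chebyshev's inequality for similarly ordered functions [4]. Exponential integral representations were applied to Murthy's estimator by Andreatta and Kaufman [1]. (We describe [1] and [7] from memory and have not compared their proofs with ours.)

**Overview.** Section 2 defines the estimators, states the theorem, and writes down the joint density of the sample and the threshold. Section 3 reads the moments of RC from this density. Section 4.1 completes the proof, and Section 4.2 extends it to approximate SC weights.

## 2. Preliminaries

Let $I$ be a finite set of items with weights $w_i>0$, and let $1\le k<|I|$. (Items of weight zero can be discarded, and if $k\ge |I|$ the sketch holds all the data.) For a vector $x$ indexed by $I$, write $x(J)=\sum_{i\in J}x_i$.

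The items receive independent positive *ranks*, each having a density. Let $F_i$ be the distribution function of the rank of $i$. Since RC divides by $F_i$, we assume $F_i(t)>0$ for $t>0$, as holds for WS and priority ranks. The *sample* $S$ is the set of the $k$ items of smallest rank. The *threshold* $\tau$ is the smallest rank outside $S$.

**The joint density.** Let $g_X$ be the density of the smallest rank in a nonempty set $X$. We have $S=s$ exactly when all ranks in $s$ lie below the smallest rank in $I\setminus s$, and that rank is then $\tau$. By independence, $(S,\tau)$ has joint density

$$p_I(s,t)=g_{I\setminus s}(t)\prod_{i\in s}F_i(t),\qquad |s|=k,\quad t>0. \tag{1}$$

We use the same notation for other ground sets and sample sizes. The formula also holds for sample size $0$, where the threshold is the smallest rank of all.

**WS sketches.** Here $F_i(t)=1-e^{-w_it}$, so $g_X(t)=w(X)e^{-w(X)t}$. Define

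$$f(s,\ell)=\int_0^\infty \ell e^{-\ell t}\prod_{i\in s}(1-e^{-w_it})\,dt .$$

By (1), $\Pr\{S=s\}=f(s,w(I\setminus s))>0$ for every set $s$ of $k$ items.

**Definition 2.1** ([2]). For $i\in s$, the RC adjusted weight $b_i$ and, for WS sketches, the SC adjusted weight $a_i$ are

$$b_i(s,t)=\frac{w_i}{F_i(t)},\qquad a_i(s)=w_i\,\frac{f(s\setminus\{i\},\,w(I\setminus s))}{f(s,\,w(I\setminus s))}.$$

Both are zero for $i\notin s$. Without arguments, $b_i$ and $a_i$ mean $b_i(S,\tau)$ and $a_i(S)$.

**Theorem 2.2** (Cohen and Kaplan). *For WS sketches:*

1. *$E[a_i]=E[b_i]=w_i$ for every $i$, and $a(I)=w(I)$ for every sample.*
2. *$\operatorname{Cov}(a_i,a_j)<0$ for all $i\ne j$.*
3. *$\operatorname{Var}a(J)<\operatorname{Var}b(J)$ for every nonempty $J\subseteq I$.*

In part 3 the right side is allowed to be infinite.

## 3. Adjusted weights

Multiplying the density by an RC weight cancels one factor of (1), which amounts to deleting that item from the data. Precisely, for $A\subseteq s$,

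$$p_I(s,t)\prod_{i\in A}b_i(s,t)\;=\;p_{I\setminus A}(s\setminus A,t)\prod_{i\in A}w_i , \tag{2}$$

because the set of unsampled items is $I\setminus s$ on both sides.

**Lemma 3.1.** *For any ranks as in Section 2 and any $A\subseteq I$ with $|A|\le k$,*

$$E\prod_{i\in A}b_i=\prod_{i\in A}w_i .$$

*In particular $E[b_i]=w_i$, and if $k\ge2$ then $\operatorname{Cov}(b_i,b_j)=0$ for $i\neq j$.*

*Proof.* Sum (2) over the $k$-sets $s\supseteq A$ and integrate over $t$. The left side gives the expectation. On the right, $p_{I\setminus A}$ is the joint density for a sample of size $k-|A|$ from $I\setminus A$, so its total mass is $1$. ∎

## 4. Using the total weight

From now on the sketch is a WS sketch.

### 4.1 Subset conditioning estimator

**Lemma 4.1.** *$a_i=E[b_i\mid S]$ for every $i$, and $a(I)=w(I)$.*

*Proof.* Fix $s$ and let $\ell=w(I\setminus s)$. For $i\in s$, integrating (2) with $A=\{i\}$ gives

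$$\int_0^\infty b_i(s,t)\,p_I(s,t)\,dt=w_i\,f(s\setminus\{i\},\ell).$$

Dividing by $\Pr\{S=s\}=f(s,\ell)$ gives $E[b_i\mid S=s]=a_i(s)$. For $i\notin s$ both sides are zero.

Next, $F_i'/F_i=w_i/F_i-w_i$ and $\ell+w(s)=w(I)$. Differentiating (1) therefore gives

$$\frac{\partial}{\partial t}\,p_I(s,t)=\Big(\sum_{i\in s}b_i(s,t)-w(I)\Big)\,p_I(s,t).$$

The left side integrates to zero, since $p_I(s,t)\to0$ as $t\to0$ and as $t\to\infty$. Hence $\sum_i a_i(s)=E[b(I)\mid S=s]=w(I)$. ∎

The next lemma is the main step. It treats variances and covariances alike.

**Lemma 4.2.** *For all $i,j\in I$,*

$$\operatorname{Cov}(a_i,a_j)\le\operatorname{Cov}(b_i,b_j).$$

*The inequality is strict if $i=j$ or $k\ge2$.*

*Proof.* Given $S$, draw $\tau'$ independently of $\tau$ and with the same conditional distribution. Put $b_i'=b_i(S,\tau')$. Then $E[b_i'b_j']=E[b_ib_j]$. By conditional independence and Lemma 4.1,

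$$E[b_ib_j']=E[b_i'b_j]=E[a_ia_j],$$

which is finite because $S$ takes finitely many values. Since $a$ and $b$ have the same means, expanding the product below yields

$$\operatorname{Cov}(b_i,b_j)-\operatorname{Cov}(a_i,a_j)=\tfrac12\,E\big[(b_i-b_i')(b_j-b_j')\big]. \tag{3}$$

The product is zero unless $i,j\in S$. If $i,j\in S$, both factors have the sign of $\tau'-\tau$, because $w_i/F_i(t)$ and $w_j/F_j(t)$ strictly decrease in $t$. The product is then almost surely positive, since $\tau$ has a density given $S$. Finally, $\Pr\{i,j\in S\}>0$ whenever $i=j$ or $k\ge2$. ∎

*Proof of Theorem 2.2.* Part 1 follows from Lemmas 3.1 and 4.1.

For part 2 with $k\ge2$, Lemmas 4.2 and 3.1 give $\operatorname{Cov}(a_i,a_j)<\operatorname{Cov}(b_i,b_j)=0$. If $k=1$, then $a_ia_j=0$ and the covariance is $-w_iw_j$.

For part 3, sum Lemma 4.2 over $i,j\in J$. The SC terms are finite and the diagonal inequalities are strict. ∎

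### 4.2 Computing SC adjusted weights

The proof of the theorem is complete. We add one further use of its main step.

To avoid numerical integration, Cohen and Kaplan [2, Section 5.3] run a Markov chain that starts from the observed order of the sampled items and has two kinds of moves. One redraws the threshold from its conditional distribution given the ordered sample. The other redraws the order from its conditional distribution given the sample and the threshold. After a fixed schedule of moves has produced thresholds $\tau_1,\dots,\tau_m$, the output is

$$\bar b_i=\frac1m\sum_{h=1}^m b_i^{h},\qquad\text{where } b_i^h=b_i(S,\tau_h).$$

Using only the first kind of move gives the unnormalized repeated hindsight Gumbel estimator of Shi, Bieber and Sutton [8].

Section 7 of [2] states that these approximate weights have negative covariances, but the covariance proof there covers only the exact SC weights. The sign argument of Lemma 4.2 covers both.

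**Lemma 4.3.** *Let $k,m\ge2$. Then $E[\bar b_i]=w_i$, $\operatorname{Cov}(\bar b_i,\bar b_j)<0$ for $i\ne j$, and $\operatorname{Var}\bar b(J)\le\operatorname{Var}b(J)$ for all $J\subseteq I$.*

*Proof.* Redrawing from a conditional distribution preserves the joint distribution. So each $(S,\tau_h)$ is distributed as $(S,\tau)$, which gives the means. Each threshold is drawn from a density given the past, so the thresholds are almost surely distinct. The finite form of (3) is the algebraic identity

$$\frac1m\sum_h b_i^hb_j^h=\bar b_i\,\bar b_j+\frac1{m^2}\sum_{g<h}(b_i^g-b_i^h)(b_j^g-b_j^h).$$

As before, the last sum is nonnegative, and it is almost surely positive when $i,j\in S$. Taking expectations gives $\operatorname{Cov}(\bar b_i,\bar b_j)\le\operatorname{Cov}(b_i,b_j)$ for all $i,j$. For $i\ne j$ the left side of the identity has finite expectation $w_iw_j$, so the inequality is strict and $\operatorname{Cov}(\bar b_i,\bar b_j)<0$. Summing over $i,j\in J$ gives the variance bound. ∎

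## 5. Conclusion

RC weights are uncorrelated overall, but given the sample they rise and fall together with the threshold. SC averages the threshold out. This removes a positive contribution from every variance and every covariance, leaving smaller variances and negative covariances. Partial averaging, as in the Markov chain, already makes the covariances negative.
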